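# ITERATIVELY REWEIGHTED LEAST SQUARES MINIMIZATION WITH PRIOR INFORMATION: A SHORT PROOF OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iteratively reweighted least squares (IRLS) algorithms find sparse solutions of linear systems by solving a sequence of quadratic problems. Daubechies et al. proved a convergence theorem for one such algorithm in 2010, and in 2011 Popov adapted it to signals whose support is partly known. We give a short, self-contained proof of Popov's theorem from one elementary lemma. The new step is to charge the whole smoothing error to a single coordinate of the limit.

Under Popov's standing assumption of accurate prior information, we obtain every clause as printed and show that the signal is always recovered. Without that assumption three clauses are false, as we show by example. The same proof gives corrected versions of them for arbitrary data, with a smaller error constant and no extra restriction on the null space constant.

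# TABLE OF CONTENTS

1. Introduction to Sparse Recovery
2. Iteratively Reweighted Least Squares Minimization
3. A Weighted Null Space Inequality
4. Convergence of IRLS with Prior Information
5. Conclusion

# CHAPTER 1: INTRODUCTION TO SPARSE RECOVERY

Compressive sensing seeks to recover a vector $x\in\mathbb R^N$ from data $y=\Phi x$, where $\Phi$ is an $m\times N$ matrix with $m<N$. We always take $y$ in the range of $\Phi$ and write $F(y):=\Phi^{-1}(y)$. This affine space is infinite, and sparsity is what singles out $x$.

A vector is $k$-sparse if at most $k$ of its entries are nonzero. We denote by $r(z)_j$ the $j$-th largest of $|z_1|,\dots,|z_N|$ and put $\sigma_k(z):=\sum_{j>k}r(z)_j$. The vector $z_S$ agrees with $z$ on the index set $S$ and vanishes elsewhere.

The matrix $\Phi$ has the *null space property* (NSP) of order $K$ with constant $\gamma\in(0,1)$ if

$$\|\eta_T\|_1\le\gamma\|\eta_{T^c}\|_1\qquad\text{whenever }\Phi\eta=0\text{ and }|T|\le K. \tag{1.1}$$

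This forces $K<N$. It is classical [2, 3] that under (1.1) an $l_1$-minimizer in $F(y)$ lies within $l_1$-distance $c\,\sigma_K(z)$ of every $z\in F(y)$, where

$$c:=\frac{2(1+\gamma)}{1-\gamma}.$$

We will show that the short argument behind this estimate also applies to the limit of IRLS, with the same constant.

# CHAPTER 2: ITERATIVELY REWEIGHTED LEAST SQUARES MINIMIZATION

Daubechies et al. [3] proved the convergence of an IRLS algorithm with an adaptive smoothing parameter. Miosso et al. [7] proposed reducing the weights on a set $\Delta$ of indices known to lie in the support of the signal. Popov [8] combined the two ideas as follows.

Fix $\Delta\subset\{1,\dots,N\}$ and an integer $L\ge0$, and put $K:=|\Delta|+L$. Let $\tau_j=1$ for $j\notin\Delta$ and $0<\tau_j\le\frac12$ for $j\in\Delta$. This includes the range $[10^{-6},10^{-2}]$ used in [8]. Define

$$J(z,w,\varepsilon):=\frac12\sum_{j=1}^N\left[(z_j^2+\varepsilon^2)w_j+\frac{\tau_j^2}{w_j}\right],\qquad f_\varepsilon(z):=\sum_{j=1}^N\tau_j\sqrt{z_j^2+\varepsilon^2}.$$

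For $\varepsilon>0$ and positive weights $w$, the arithmetic–geometric mean inequality gives

$$f_\varepsilon(z)\le J(z,w,\varepsilon),\quad\text{with equality exactly when } w_j=w(z,\varepsilon)_j:=\frac{\tau_j}{\sqrt{z_j^2+\varepsilon^2}}\ \text{ for all } j. \tag{2.1}$$

For $\varepsilon>0$ the function $f_\varepsilon$ is also coercive and strictly convex, so it has a unique minimizer $x^\varepsilon$ on $F(y)$. Finally, put

$$\rho(z):=r(z_{\Delta^c})_{L+1},\qquad z^\#:=(\tau_1z_1,\dots,\tau_Nz_N).$$

**Algorithm 1** ([8, Algorithm 2]). *Start from $\varepsilon_0=1$ and any positive weight vector $w^0$. For $n\ge0$, set*

$$x^{n+1}:=\underset{z\in F(y)}{\arg\min}\,J(z,w^n,\varepsilon_n),\qquad \varepsilon_{n+1}:=\min\left(\varepsilon_n,\frac{\rho(x^{n+1})}{N}\right),\qquad w^{n+1}:=w(x^{n+1},\varepsilon_{n+1}).$$

*If $\varepsilon_{n+1}=0$, skip the weight update and keep $x^j$ and $\varepsilon_j$ constant from then on.*

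In [8] the prior information is assumed to be exact, and $L$ is defined from the signal. Written out, this standing assumption is:

**(H)** $y=\Phi x$, where the support of $x$ consists of the nonempty set $\Delta$ and $L$ further indices.

The main result of Popov is the following.

**Theorem 1** ([8, Theorem 2]). *Assume (1.1) and (H), and let $\varepsilon:=\lim\varepsilon_n$. Then $x^n$ converges to some $\bar x\in F(y)$ with $r(\bar x)_{K+1}=N\varepsilon$, and:*

*(i) If $\varepsilon=0$, then $\bar x$ is $K$-sparse and is the unique $l_1$-minimizer $x^*$ in $F(y)$. Also $\|z-\bar x\|_1\le c\,\sigma_k(z)$ for all $z\in F(y)$ and $k\le K$.*

*(ii) If $\varepsilon>0$, then $\bar x=x^\varepsilon$.*

*(iii) If $\varepsilon>0$ and $\gamma<1-\frac2{K+2}$, then for all $z\in F(y)$ and $k<K-\frac{2\gamma}{1-\gamma}$,*

$$\|z^\#-\bar x\|_1\le\tilde c\,\sigma_k(z^\#),\qquad \tilde c:=c\,\frac{K-k+3/2}{K-k-2\gamma/(1-\gamma)}.$$

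*(iv) If some $z\in F(y)$ is $k$-sparse with $k<K-\frac{2\gamma}{1-\gamma}$, then $\varepsilon=0$ and $\bar x=x^*=z$.*

The statement in [8] does not repeat (H) and speaks of every $y$, so it could also be read as allowing data unrelated to $\Delta$ and $L$. On that reading, the identity $r(\bar x)_{K+1}=N\varepsilon$ and parts (iii) and (iv) are false (Example 1). We cover both readings. Theorem 2 below holds for every $y$, corrects those three clauses, and implies Theorem 1.

The proof in [8] follows that of [3, Theorem 5.3]. It bounds the weights from below and proves $\sum\|x^{n+1}-x^n\|_2^2<\infty$ in order to identify the limit. It then bounds the error in terms of $N\varepsilon$, bounds $N\varepsilon$ in terms of the error through a rearrangement inequality, and solves the resulting pair of inequalities. This last step produces $\tilde c$ and the restrictions on $\gamma$ and $k$. We need none of these steps.

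Aravkin et al. [1] simplified parts of the argument of [3] for a modified algorithm whose smoothing rule depends on $\gamma$. They retain the summability estimate. Kümmerle et al. [5] obtained a global linear rate after changing both the weights and the smoothing rule. Neither result concerns Algorithm 1. IRLS with partly known support is also analyzed in [4], of which we have seen only the abstract.

# CHAPTER 3: A WEIGHTED NULL SPACE INEQUALITY

The following lemma is our only use of the NSP. For $v\equiv1$ it is the classical estimate recalled in Chapter 1, and for two-valued weights it is close to Mansour and Saab [6, Propositions 7 and 10].

**Lemma 1.** *Assume (1.1). Let $v\in[0,1]^N$ and an index set $S$ satisfy*

$$\sum_{j\in S}(1+v_j)+\sum_{j\notin S}(1-v_j)\le2K. \tag{3.1}$$

*If $u,z\in F(y)$ and*

$$\sum_{j=1}^N v_j|u_j|\le\sum_{j\in S}v_j|z_j|+\|z_{S^c}\|_1, \tag{3.2}$$

*then $\|u-z\|_1\le c\,\|z_{S^c}\|_1$.*

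**Proof.** Put $\eta:=u-z$. In (3.2), use $|u_j|\ge|z_j|-|\eta_j|$ on $S$ and $|u_j|\ge|\eta_j|-|z_j|$ off $S$. This gives

$$2\|z_{S^c}\|_1\ge\sum_{j\notin S}v_j|\eta_j|-\sum_{j\in S}v_j|\eta_j|=\|\eta\|_1-\sum_{j=1}^Na_j|\eta_j|,$$

where $a_j$ is the $j$-th summand in (3.1). The $a_j$ lie in $[0,2]$ and have sum at most $2K$. Under these constraints, $\sum a_j|\eta_j|$ is largest when $a_j=2$ on a set $T$ of $K$ largest entries of $\eta$ in modulus and $a_j=0$ elsewhere. By (1.1),

$$\sum_ja_j|\eta_j|\le2\|\eta_T\|_1\le\frac{2\gamma}{1+\gamma}\|\eta\|_1.$$

Hence $2\|z_{S^c}\|_1\ge\frac{1-\gamma}{1+\gamma}\|\eta\|_1$. □

# CHAPTER 4: CONVERGENCE OF IRLS WITH PRIOR INFORMATION

In this chapter we state and prove the main result. Call an index set $S$ *admissible* if $\Delta\subset S$ and $|S|\le K$. By the definition of $\rho$,

$$\rho(z)=\min_{S\text{ admissible}}\ \max_{j\notin S}|z_j|. \tag{4.1}$$

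In particular, $\rho$ is continuous.

**Theorem 2.** *Assume (1.1), let $y$ be arbitrary, and let $\varepsilon:=\lim\varepsilon_n$. Then $x^n$ converges to some $\bar x\in F(y)$ with $\rho(\bar x)\ge N\varepsilon$, and parts (i) and (ii) of Theorem 1 hold. Further, let $S$ be admissible, with $|S|<K$ in case $\Delta=\emptyset$. Then:*

*(iii) $\|z-\bar x\|_1\le c\,\|z_{S^c}\|_1$ for every $z\in F(y)$.*

*(iv) If some $z\in F(y)$ vanishes outside $S$, then $\varepsilon=0$ and $\bar x=x^*=z$.*

The descent property and the sparse cluster point in (i) come from [3]. The passage to the limit in (ii) is the standard one for majorization methods, as in Razaviyayn et al. [9, Theorem 1]. Testing the gradient against the error, as in (4.4), is also done in [5]. The step we believe to be new is the choice of weights in (iii).

**Proof.** If $n\ge1$ and $\varepsilon_n>0$, then (2.1) and the definition of $x^{n+1}$ give

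$$f_{\varepsilon_{n+1}}(x^{n+1})\le f_{\varepsilon_n}(x^{n+1})\le J(x^{n+1},w^n,\varepsilon_n)\le J(z,w^n,\varepsilon_n)\qquad\text{for all }z\in F(y). \tag{4.2}$$

For $z=x^n$ the right side is $f_{\varepsilon_n}(x^n)$. Thus $f_{\varepsilon_n}(x^n)$ decreases to a limit $A$, and $(x^n)$ is bounded. By continuity, every cluster point $u$ lies in $F(y)$ and satisfies

$$f_\varepsilon(u)=A,\qquad\rho(u)\ge N\varepsilon. \tag{4.3}$$

To prove convergence, we show in each case that there is only one cluster point.

(i) Case $\varepsilon=0$. Whether or not the algorithm stops, the update rule forces $\liminf\rho(x^n)=0$. By (4.1), some cluster point $\bar x$ vanishes outside an admissible set $S_0$, so it is $K$-sparse. Every cluster point $u$ has $f_0(u)=f_0(\bar x)$. Lemma 1 with $v=\tau$, $z=\bar x$ and the set $S_0$ therefore gives $u=\bar x$.

With $v\equiv1$ instead, the lemma shows that any $u\in F(y)$ with $\|u\|_1\le\|\bar x\|_1$ equals $\bar x$. So $\bar x$ is the unique $l_1$-minimizer. For any $z\in F(y)$ we may now apply the lemma with $v\equiv1$, $u=\bar x$ and the set of $k\le K$ largest entries of $z$. This gives $\|z-\bar x\|_1\le c\,\sigma_k(z)$.

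(ii) Case $\varepsilon>0$. Let $u$ be a cluster point and put $w:=w(u,\varepsilon)$. Taking limits in (4.2) along a subsequence with $x^n\to u$, we get

$$J(u,w,\varepsilon)=f_\varepsilon(u)=A\le J(z,w,\varepsilon)\qquad\text{for all }z\in F(y).$$

Hence the gradient $(w_ju_j)_j$ of $J(\cdot,w,\varepsilon)$ at $u$ is orthogonal to $\ker\Phi$. This vector is also $\nabla f_\varepsilon(u)$, so $u=x^\varepsilon$ by convexity.

(iii) Error estimate. If $\varepsilon=0$, use (i) and $\sigma_K(z)\le\|z_{S^c}\|_1$. Suppose $\varepsilon>0$. For real $t$,

$$\frac{t^2}{\sqrt{t^2+\varepsilon^2}}\ge\frac{|t|^3}{t^2+\varepsilon^2}=|t|-\frac{|t|\varepsilon^2}{t^2+\varepsilon^2}\ge|t|-\frac\varepsilon2.$$

Combining this with the orthogonality from (ii) and with $|w_j\bar x_j|\le\tau_j\le1$, we obtain

$$f_0(\bar x)-\frac{N\varepsilon}2\le\sum_jw_j\bar x_j^2=\sum_jw_j\bar x_jz_j\le f_0(z). \tag{4.4}$$

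By (4.1) and (4.3), some $i\notin S$ has $|\bar x_i|\ge N\varepsilon$. Halving the weight of this coordinate absorbs the error term. Indeed, put $v_i:=\frac12$ and $v_j:=\tau_j$ for $j\ne i$. Then

$$\sum_jv_j|\bar x_j|=f_0(\bar x)-\tfrac12|\bar x_i|\le f_0(z),$$

which is (3.2) for $u=\bar x$, because $\tau_j=1$ off $S$. The left side of (3.1) equals

$$2|S|-\sum_{j\in\Delta}(1-\tau_j)+\frac12,$$

and this is at most $2K$ if $\Delta\ne\emptyset$ or $|S|<K$. Lemma 1 gives the estimate.

(iv) By (iii), $\bar x=z$. Then $N\varepsilon\le\rho(z)=0$, and (i) gives $\bar x=x^*$. ∎

**Proof of Theorem 1.** Convergence, (i) and (ii) are contained in Theorem 2. Under (H) the support of $x$ is admissible, so Theorem 2(iv) gives $\varepsilon=0$ and $\bar x=x$. Thus $r(\bar x)_{K+1}=0=N\varepsilon$, and the case considered in (iii) cannot occur. Part (iv) follows from (i), since $\sigma_k(z)=0$. ∎

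The rest of this chapter is not needed for the proofs above. It describes what becomes of the printed clauses when (H) is dropped.

**Remark 1 (the weighted estimate).** Let $k<K$ and $z\in F(y)$, and let $U$ index $k$ largest entries of $z^\#$. Suppose $|U\setminus\Delta|\le L$. This holds for every $z$ if $k\le L$, and for every $k<K$ if $\Delta\subset U$. Theorem 2(iii) with $S=U\cup\Delta$ gives

$$\|z^\#-\bar x^\#\|_1\le\|z-\bar x\|_1\le c\,\sigma_k(z^\#). \tag{4.5}$$

The quantity on the left is the one that the argument in [8, (3.28)] estimates. Here $c$ replaces the larger constant $\tilde c$, and any $\gamma<1$ is allowed.

**Remark 2 (no prior information).** If $\Delta=\emptyset$, Algorithm 1 is that of Daubechies et al. Theorem 2 then gives parts (i)–(iv) of [3, Theorem 5.3] for every $y$, with the constant $c$, for all $\gamma<1$ and all $k\le K-1$. Aravkin et al. [1] showed that recovery can fail for $k=K$, so this range is sharp.

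The first example shows that the corrections are necessary for arbitrary data.

**Example 1.** Let $N=13$ and let $\ker\Phi$ be spanned by $\mathbf 1=(1,\dots,1)$. Take $\Delta=\{1,2\}$ and $L=1$. Then (1.1) holds with $K=3$ and $\gamma=\frac3{10}$, and the numerical restrictions in Theorem 1(iii) and (iv) allow every $k\le2$. Let $z=ae_1+e_3+e_4$ and $y=\Phi z$. Each element $z-t\mathbf 1$ of $F(y)$ has $\rho=\max(|t|,|1-t|)\ge\frac12$. Hence $\varepsilon>0$ and $\bar x=x^\varepsilon$.

Take $a=0$ and write $\bar x=z-t\mathbf 1$. With $\varphi(s):=s/\sqrt{s^2+\varepsilon^2}$, the optimality condition is

$$2\varphi(1-t)=(9+\tau_1+\tau_2)\varphi(t).$$

It forces $t\ne0$ and $|\varphi(t)|<\frac29$, so $0<|t|<\varepsilon$. Therefore $r(\bar x)_4=|t|\ne N\varepsilon$. Moreover, $z=z^\#$ is 2-sparse and differs from both $\bar x$ and $\bar x^\#$. So the printed (iii) and (iv) fail, and the condition on $U$ in Remark 1 cannot be dropped even for $k=L+1$.

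Now take $k=1=L$ and let $a\to\infty$. Then $\sigma_1(z^\#)\le2$, while Theorem 2(iii) with $S=\{1,2,3\}$ gives $\|z^\#-\bar x\|_1\ge(1-\tau_1)a-c$. So the left side of (4.5) cannot be replaced by the printed $\|z^\#-\bar x\|_1$.

The second example, a variant of the construction in [1], shows why $\Delta$ must be nonempty in (H).

**Example 2.** Let $\Delta=\emptyset$, $N=3$, $K=1$ and $\gamma=0.99$. Let $\ker\Phi$ be spanned by $(-2\gamma,1,1)$, so that (1.1) holds. Take $y=\Phi(20e_1)$ and $w^0=\mathbf 1$. Then $x^n=(s_n,t_n,t_n)$ has positive entries, with

$$s_n+2\gamma t_n=20,\qquad t_{n+1}/s_{n+1}=\gamma\,w_1^n/w_2^n.$$

In particular $t_1/s_1=\gamma\ge\frac13$. If $t_n/s_n\ge\frac13$ and $\varepsilon_{n-1}=1$, then $t_n\ge4$, $s_n\le12.08$ and $\varepsilon_n=1$. Hence

$$\left(\frac{t_{n+1}}{s_{n+1}}\right)^2=\gamma^2\,\frac{t_n^2+1}{s_n^2+1}\ge\frac{17\gamma^2}{147}>\frac19.$$

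By induction, $\varepsilon=1$ and $r(\bar x)_2\ge4>N\varepsilon$. Without prior information, the identity $r(\bar x)_{K+1}=N\varepsilon$ must therefore be weakened to the inequality in Theorem 2, even when a $K$-sparse solution exists.

# CHAPTER 5: CONCLUSION

We have derived Popov's theorem from the descent inequality (4.2) and one null space lemma. The smoothing rule guarantees a coordinate of size at least $N\varepsilon$ outside every admissible set. Halving the weight of that coordinate removes the smoothing error, and the reduced weight on one known index compensates for this in (3.1).

Consequently, under the NSP of order $K$, one correctly known index is enough for the algorithm to recover any $K$-sparse signal. With no known index, it recovers every $(K-1)$-sparse signal. Like the proof in [8], ours uses compactness and gives no rate of convergence.
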